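\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{D_{\varkappa}}

\begin{document}

\title{Random column signs and sharp bounds for\\ circulant subspace embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many rows a circulant matrix with random column signs needs in order to embed an $r$-dimensional subspace of $\R^d$. For every subgaussian generator and every $d$, $k=O(\epsilon^{-2}(r+\log(1/\delta))\log(r/\delta))$ rows give distortion $\epsilon$ with probability $1-\delta$. For the Gaussian generator this is optimal in $r$, $\epsilon$ and $\delta$ simultaneously. The upper bound comes from a general principle. Randomize the column signs of \emph{any} random matrix, and measure distortion in $L_p$ with $p\geq\max\{4,\log r\}$. Then the worst $r$-dimensional subspace has, up to absolute constants, the same distortion as the worst fixed set of $r+p$ columns. This is a version of the Krahmer--Ward theorem that needs no restricted isometry property. Its proof rests on a two-sided estimate for the spectral norm of an arbitrary sum of rank-one matrices with random signs.
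\end{abstract}

\section{Introduction}
A Johnson--Lindenstrauss (JL) embedding \cite{JL} is a random linear map that nearly preserves the length of any fixed vector. In regression and low-rank approximation one needs to preserve a whole subspace. We call a random matrix $\Phi$ with $d$ columns an \emph{$(r,\epsilon,\delta)$ subspace embedding} if
\begin{equation}\label{ose}
\PP\big(\|U^T\Phi^T\Phi U-U^TU\|>\epsilon\big)\leq\delta
\end{equation}
for every $U\in\R^{d\times r}$ with orthonormal columns, where $\|\cdot\|$ is the spectral norm. The case $r=1$, $\delta\approx n^{-2}$ gives the JL lemma for $n$ points. A dense Gaussian matrix needs $k=O(\epsilon^{-2}(r+\log(1/\delta)))$ rows, and this order is optimal as long as it is below $d$ \cite{NN}.

Most fast embeddings have the form $\Phi=A\D$. Here $A$ is a structured random matrix, and $\D$ is the diagonal matrix of an independent Bernoulli sequence $\varkappa$, that is, a sequence of independent uniform signs. Write $A_S$ for the columns of $A$ indexed by $S$. The standard general result on such embeddings is the following.

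\begin{theorem}[\cite{KW}]\label{thmKW}
Let $x^1,\dots,x^n\in\R^d$, let $\epsilon,\delta\in(0,1)$ and let $s\geq40\log(4n/\delta)$ be an integer. Suppose that $A$ has the restricted isometry property (RIP)
$$\max_{|S|\leq s}\|A_S^TA_S-I\|\leq\epsilon/4 .$$
Then with probability at least $1-\delta$ we have $\big|\|A\D x^i\|_2^2-\|x^i\|_2^2\big|\leq\epsilon\|x^i\|_2^2$ for all $i$.
\end{theorem}

Applied to a net of the unit sphere, Theorem \ref{thmKW} gives subspace embeddings. Its hypothesis, however, concerns all sets $S$ at once and forces $k\gtrsim s\log(ed/s)$ \cite{FR}. Thus the bounds it produces depend on $d$, even when the true answer does not.

Our main example is the circulant embedding of Hinrichs and Vyb\'{\i}ral \cite{HV}. Index the coordinates by $\Z_d$. For $a\in\R^d$ and $\Omega\subset\Z_d$ put
$$M_{a,\Omega}=(a_{j-h})_{h\in\Omega,\ j\in\Z_d},\qquad M_{a,k}=M_{a,\{0,\dots,k-1\}} .$$
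The embedding is $\Phi=k^{-1/2}M_{a,k}\D$, and it can be applied in time $O(d\log d)$. We call $a$ \emph{subgaussian with constant $\eta$} if its entries are independent, have mean zero and variance one, and satisfy $\E e^{ta_j}\leq e^{\eta t^2}$ for all real $t$.

Write $\ell=\log(1/\delta)$. For one vector, $k=O(\epsilon^{-2}\ell^3)$ was proved in \cite{HV}, and Vyb\'{\i}ral \cite{Vyb} removed one logarithm by Fourier analysis. Zhang and Cheng \cite{ZC} sought a direct analysis, avoiding the RIP, through a concentration inequality for matrix Bernoulli series. When both of its exceptional probabilities are counted, their estimate for a fixed vector gives $k=O(\epsilon^{-2}\ell(\ell+\log d))$. Freksen and Larsen \cite{FL} showed that $\epsilon^{-2}\ell^2$ is necessary for the Bernoulli generator. For subspaces, these upper bounds combined with a net are at least quadratic in $r$. A nearly linear bound follows from Theorem \ref{thmKW} and the RIP estimate of Krahmer, Mendelson and Rauhut \cite{KMR}. Table \ref{tab} lists the outcomes.

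\begin{table}[ht]
\begin{center}\begin{tabular}{c|c}\hline
work & number of rows\\\hline
\cite{HV} and a net & $O(\epsilon^{-2}(r+\ell)^3)$\\\hline
\cite{Vyb}, \cite{ZC} and a net & $O(\epsilon^{-2}(r+\ell)(r+\ell+\log d))$\\\hline
\cite{KW}, \cite{KMR} and a net & $O(\epsilon^{-2}(r+\ell)(\log^2(r+\ell)\log^2d+\ell))$\\\hline
this paper & $\Theta(\epsilon^{-2}(r+\ell)(\log r+\ell))$\\\hline
\end{tabular}\end{center}
\caption{Gaussian circulant $(r,\epsilon,\delta)$ subspace embeddings, $\ell=\log(1/\delta)$.}\label{tab}
\end{table}

Throughout, $C$ and $c$ are positive absolute constants and $C_\eta$ depends only on $\eta$; their values may change from line to line. For a random matrix or scalar $X$ we write $\|X\|_{L_p}=(\E\|X\|^p)^{1/p}$. The submatrix of $B$ with rows $S$ and columns $T$ is $B_{S,T}$.

\subsection{Main results}
We follow the direct route of \cite{ZC}, with a new matrix inequality in place of the standard one. It turns out that the argument applies to every random matrix. It replaces the RIP by a condition in which the maximum over $S$ stands \emph{outside} the expectation.

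\begin{theorem}[Main result]\label{thmMain}
Let $B$ be any random symmetric $d\times d$ matrix independent of $\varkappa$. Let $1\leq r\leq d$ be an integer, let $p\geq\max\{4,\log r\}$, and put $s=\lceil r+p\rceil$. Then
\begin{equation}\label{main}
c\max_{|S|\leq s}\|B_{S,S}\|_{L_p}\ \leq\ \sup_U\|U^T\D B\D U\|_{L_p}\ \leq\ C\max_{|S|\leq s}\|B_{S,S}\|_{L_p},
\end{equation}
where $U$ runs over the $d\times r$ matrices with orthonormal columns. The upper bound holds, more generally, for every matrix $U$ with $d$ rows, $\|U\|\leq1$ and $\|U\|_F^2\leq r$.
\end{theorem}

\begin{remark}
Take $B=A^TA-I$. The middle term of (\ref{main}) is then the distortion of $A\D$ on the worst subspace, and $B_{S,S}=A_S^TA_S-I$. So it is enough to test $A$ on one fixed coordinate subspace at a time, and nothing is lost by doing so. No independence among the entries, rows or columns of $A$ is assumed. Optimal subspace embedding bounds have recently been proved for particular ensembles, namely SparseStack \cite{Hei} and the rerandomized Hadamard transform \cite{Yang}. Theorem \ref{thmMain} is a reduction valid for all ensembles with random column signs.
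\end{remark}

For circulant matrices, the problem on a fixed set of columns can be solved by a short count. This gives the last line of Table \ref{tab}.

\begin{theorem}\label{thmCirc}
Let $1\leq r,k\leq d$, let $\epsilon,\delta\in(0,\frac12)$, and let $\Phi=k^{-1/2}M_{a,k}\D$.
\begin{enumerate}
\item[(A)] If $a$ is subgaussian with constant $\eta$ and
\begin{equation}\label{rows}
k\geq C_\eta\,\epsilon^{-2}\big(r+\log(1/\delta)\big)\log(r/\delta),
\end{equation}
then $\Phi$ is an $(r,\epsilon,\delta)$ subspace embedding. In fact (\ref{ose}) holds whenever $\|U\|\leq1$ and $\|U\|_F^2\leq r$, and the first $k$ rows may be replaced by any fixed set of $k$ rows.
\item[(B)] If $a\sim N(0,I_d)$, $\epsilon,\delta\leq c$, and $\Phi$ is an $(r,\epsilon,\delta)$ subspace embedding, then
$$k\geq c\,\epsilon^{-2}\big(r+\log(1/\delta)\big)\log(r/\delta).$$
\end{enumerate}
\end{theorem}

A union bound gives the next statement.

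\begin{corollary}\label{cor}
Let $a$ be subgaussian with constant $\eta$, and fix $n$ subspaces of $\R^d$ of dimension at most $r$. If $C_\eta\epsilon^{-2}(r+\log n)\log(2rn)\leq k\leq d$, then with probability at least $2/3$,
$$(1-\epsilon)\|x\|_2^2\leq\|k^{-1/2}M_{a,k}\D x\|_2^2\leq(1+\epsilon)\|x\|_2^2$$
for every $x$ in their union.
\end{corollary}

\begin{remark}
For $r=1$ this is Vyb\'{\i}ral's bound $O(\epsilon^{-2}\log^2n)$, now without a condition relating $n$ to $d$ and without the restriction on $\eta$ made in \cite{ZC}. The bound (\ref{rows}) is also sufficient when $A$ consists of $k$ independently and uniformly sampled rows of a Hadamard matrix, scaled by $k^{-1/2}$. Indeed, the matrix Bernstein inequality \cite{Tro} gives the estimate of Lemma \ref{lemFixed} below for that ensemble. This removes an additional $\log(1/\epsilon)$ from the bound in \cite{CNW}.
\end{remark}

The inequality behind Theorem \ref{thmMain} concerns Bernoulli series whose coefficients have rank one.

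\begin{theorem}\label{thmRank}
Let $u_i\in\R^m$ and $w_i\in\R^{m'}$ be finitely many vectors, and let $X=\sum_i\varkappa_iu_iw_i^T$. Put
$$\sigma^2=\max\Big\{\Big\|\sum_i\|w_i\|_2^2u_iu_i^T\Big\|,\ \Big\|\sum_i\|u_i\|_2^2w_iw_i^T\Big\|\Big\},\qquad
\rho_p=\sup_{\|x\|_2=\|y\|_2=1}\|x^TXy\|_{L_p}.$$
Then for every $p\geq2$,
\begin{equation}\label{rank}
\max\{\sigma,\rho_p\}\leq\|X\|_{L_p}\leq C\Big(\sigma+\rho_p+e^{-p}\Big(\sum_i\|u_i\|_2^2\|w_i\|_2^2\Big)^{1/2}\Big).
\end{equation}
In particular, $\|X\|_{L_p}$ is of order $\sigma+\rho_p$ whenever $\min\{m,m'\}\leq e^{2p}$.
\end{theorem}

\begin{remark}
The matrix inequality of \cite{Tro} used in \cite{ZC} gives $\sigma\sqrt{p+\log(m+m')}$ in place of $\sigma+\rho_p$. Since $\rho_p\leq\sqrt p\,\rho_2$, Theorem \ref{thmRank} yields $\E\|X\|\leq C(\sigma+\rho_2\sqrt{\log m})$. Bandeira and van Handel \cite{BvH} proved this for matrices with independent entries, and it fails for coefficients of arbitrary rank \cite{BBvH}. For independent entries, (\ref{rank}) is the dimension-dependent form of an estimate conjectured by Lata{\l}a and \'Swi\c{a}tkowski \cite{LS}, which Lata{\l}a \cite{Lat} verified up to a triple logarithm. We need arbitrary vectors $u_i$ and $w_i$.
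\end{remark}

\subsection{Extension}
The factor $\log r$ in Theorem \ref{thmCirc}(B) is caused by taking consecutive rows. If the rows are chosen at random, the same circulant matrix reaches the dimension of a dense Gaussian matrix.

\begin{theorem}\label{thmRandom}
Let $a$ be subgaussian with constant $\eta$, and let $\epsilon,\delta\in(0,\frac12)$. Let $\Omega$ be independent of $a$ and $\varkappa$ and contain each element of $\Z_d$ independently with probability $k/d$. If
$$k\geq C_\eta\epsilon^{-2}r,\qquad r\geq\log^3(k/\delta),\qquad d\geq k\log(k/\delta),$$
then $k^{-1/2}M_{a,\Omega}\D$ is an $(r,\epsilon,\delta)$ subspace embedding.
\end{theorem}

\begin{remark}
The expected number of rows is $k$. The condition on $d$ can always be met by padding the input with zeros.
\end{remark}

\section{Proof of Theorem \ref{thmRank}}
The lower bound holds because $\sigma^2=\max\{\|\E XX^T\|,\|\E X^TX\|\}$. The last assertion follows from (\ref{rank}) and $\sum_i\|u_i\|_2^2\|w_i\|_2^2\leq\min\{m,m'\}\sigma^2$. For the upper bound we may assume that all $u_i$ and $w_i$ are nonzero. Put $q=\lceil p/2\rceil$.

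We shall bound multiplication by $X$ on vector-valued polynomials in $\varkappa$ of degree at most $q$. This operator is the sum of a part that raises the degree and a part that lowers it. That Fock space viewpoint is classical; see \cite{BKNPW} for its use in matrix concentration. We bound each part by a weighted Cauchy--Schwarz inequality. The first three steps construct the weights, and the fourth applies them.

\medskip
\textbf{Step 1: Leave-one-out weights.}
The next lemma uses a determinant barrier, in the spirit of \cite{BSS}. Its point is that the matrix which assigns a weight to $w_i$ is computed without using $w_i$.

\begin{lemma}\label{lemLoo}
To each index set $J$ one can assign a matrix $R_J\succeq0$ with $\tr R_J=|J|$ so that the numbers $\lambda_i^J=\|w_i\|_2^2+w_i^TR_Jw_i$ satisfy, for every $J$,
\begin{equation}\label{loo}
\sum_{i\in J}\frac{w_iw_i^T}{\lambda_i^{J\setminus i}}\preceq4I .
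\end{equation}
\end{lemma}

\begin{proof}
For $t\in[0,\infty)^J$ write $N(t)=\sum_{j\in J}t_jw_jw_j^T$, and let
$$V_J=\max\Big\{\det(I-N(t))\prod_{j\in J}t_j\ :\ N(t)\preceq I\Big\},\qquad V_\emptyset=1 .$$
The feasible set is compact and $V_J>0$, so a maximizer $t^J$ lies in its interior. Put $N_J=N(t^J)$ and $R_J=(I-N_J)^{-1}-I\succeq0$. Differentiating the logarithm of the objective gives $1/t_j^J=w_j^T(I-N_J)^{-1}w_j$. Hence $\tr R_J=\tr\big((I-N_J)^{-1}N_J\big)=|J|$.

Fix $i\in J$, and put $L=J\setminus i$ and $\lambda=\lambda_i^L=w_i^T(I-N_L)^{-1}w_i$. Extend $t^L$ by $t_i=1/(2\lambda)$. The extension is feasible and multiplies the determinant by $1-t_i\lambda=1/2$, so $V_J\geq V_L/(4\lambda)$. On the other hand, deleting the coordinate $i$ from $t^J$ does not decrease the determinant, so $V_J\leq t_i^JV_L$. Therefore $1/\lambda\leq4t_i^J$, and the sum in (\ref{loo}) is at most $4N_J\preceq4I$.
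\end{proof}

\textbf{Step 2: Truncation.}
We use the following theorem of Hitczenko \cite{Hit}: for $p\geq2$, every real vector $z$ can be written as $z=z'+z''$ with
\begin{equation}\label{hit}
\|z'\|_1+\sqrt p\,\|z''\|_2\leq C_0\Big\|\sum_i\varkappa_iz_i\Big\|_{L_p},
\end{equation}
where $C_0$ is an absolute constant. Put $K=C_0\rho_p$. The next lemma is a truncated relative of the rescaling theorem for unconditional frames in \cite{Tse}.

\begin{lemma}\label{lemTrunc}
For every $R\succeq0$ with $\tr R\leq q$ there are numbers $\alpha_i,\beta_i\geq0$ such that
\begin{equation}\label{ab}
\sum_i\alpha_iu_iu_i^T\preceq18K^2I,\qquad\sum_i\beta_iw_iw_i^T\preceq18I,
\end{equation}
and, for each $i$, either $\alpha_i\geq w_i^TRw_i$ or $\alpha_i\beta_i\geq1$.
\end{lemma}

\begin{proof}
Dividing every $u_i$ by $K$, we may assume $K=1$. Let $\varphi(t)=\sqrt{1+t}-1$, and for $P,Q\succeq0$ define
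$$F(P,Q)=\sum_i\varphi\big((u_i^TPu_i)(w_i^TQw_i)\big).$$
We first show that
\begin{equation}\label{Fbound}
F(P,Q)\leq6q\qquad\text{if }\tr P\leq q\text{ and }\tr Q\leq2q .
\end{equation}
For vectors $x,y$ let $z_i=\ip{x}{u_i}\ip{y}{w_i}$. By (\ref{hit}), $z=z'+z''$ with $\|z'\|_1+\sqrt q\|z''\|_2\leq\|x\|_2\|y\|_2$. The function $t\mapsto\varphi(t^2)$ is $1$-Lipschitz and at most $t^2/2$. Hence
$$\sum_i\varphi(z_i^2)\leq\|x\|_2\|y\|_2+\frac{\|x\|_2^2\|y\|_2^2}{2q}.$$
Take independent $x\sim N(0,P)$ and $y\sim N(0,Q)$. The right-hand side has mean at most $(\sqrt2+1)q$. Since $t\mapsto\varphi(t^2)$ is convex, and $\varphi$ is concave with $\varphi(0)=0$,
$$\E\varphi(z_i^2)\geq\varphi\big((\E|z_i|)^2\big)=\varphi\Big(\frac4{\pi^2}(u_i^TPu_i)(w_i^TQw_i)\Big)\geq\frac4{\pi^2}\varphi\big((u_i^TPu_i)(w_i^TQw_i)\big).$$
As $\pi^2(\sqrt2+1)/4<6$, this proves (\ref{Fbound}).

Now let $(P,Q)$ maximize $F(P,R+Q)$ among positive semidefinite matrices of trace at most $q$. Put
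$$\xi_i=u_i^TPu_i,\qquad\zeta_i=w_i^T(R+Q)w_i,\qquad\theta_i=\varphi'(\xi_i\zeta_i)=\frac1{2\sqrt{1+\xi_i\zeta_i}} .$$
By $t\varphi'(t)\leq\varphi(t)$ and (\ref{Fbound}), we have $\sum_i\theta_i\xi_i\zeta_i\leq6q$. For unit vectors $x,y$, the derivative of the objective is nonpositive when $P$ moves towards $qxx^T$, and also when $Q$ moves towards $qyy^T$. Therefore
$$q\sum_i\theta_i\zeta_i\ip{x}{u_i}^2\leq\sum_i\theta_i\zeta_i\xi_i\leq6q,\qquad
q\sum_i\theta_i\xi_i\ip{y}{w_i}^2\leq\sum_i\theta_i\xi_i\,w_i^TQw_i\leq6q .$$
So $\alpha_i=3\theta_i\zeta_i$ and $\beta_i=3\theta_i\xi_i$ satisfy (\ref{ab}). If $\xi_i\zeta_i\leq1$, then $3\theta_i\geq1$ and $\alpha_i\geq\zeta_i\geq w_i^TRw_i$. Otherwise $\alpha_i\beta_i=9\xi_i\zeta_i/(4+4\xi_i\zeta_i)\geq1$.
\end{proof}

\textbf{Step 3: Averaging over subsets.}
We apply Lemma \ref{lemTrunc} to the matrices $R_J$. The resulting weights may change drastically when one element is removed from $J$. Averaging over all subsets of $J$ removes this instability.

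\begin{lemma}\label{lemWeights}
There are numbers $\gamma_i^J>0$, defined for $|J|\leq q$, such that for all these $J$,
\begin{equation}\label{weights}
\sum_i\gamma_i^Ju_iu_i^T\preceq(\sigma^2+18K^2)I,\qquad\sum_{i\in J}\frac{w_iw_i^T}{\gamma_i^{J\setminus i}}\preceq44I .
\end{equation}
\end{lemma}

\begin{proof}
For $|L|\leq q$, let $\alpha_i^L,\beta_i^L$ be given by Lemma \ref{lemTrunc} with $R=R_L$. Define
$$\gamma_i^J=2^{-|J|}\sum_{L\subset J}\big(\|w_i\|_2^2+\alpha_i^L\big).$$
The first inequality follows from (\ref{ab}). In either case of the alternative in Lemma \ref{lemTrunc},
$$\frac1{\|w_i\|_2^2+\alpha_i^L}\leq\frac1{\lambda_i^L}+\beta_i^L .$$
Using the convexity of $t\mapsto1/t$, we get
\begin{align*}
\sum_{i\in J}\frac{w_iw_i^T}{\gamma_i^{J\setminus i}}
&\preceq2^{1-|J|}\sum_{i\in J}\ \sum_{L\subset J\setminus i}\Big(\frac1{\lambda_i^L}+\beta_i^L\Big)w_iw_i^T\\
&=2^{1-|J|}\sum_{L\subset J}\Big(\sum_{i\in L}\frac{w_iw_i^T}{\lambda_i^{L\setminus i}}+\sum_{i\in J\setminus L}\beta_i^Lw_iw_i^T\Big)
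\preceq2(4+18)I .
\end{align*}
In the equality we renamed $L\cup i$ as $L$ in the first term only. The last step uses (\ref{loo}) and (\ref{ab}).
\end{proof}

\textbf{Step 4: Trace moments.}
Write $\varkappa^J=\prod_{j\in J}\varkappa_j$. Let $\phi=\sum_{|J|\leq q}\phi_J\varkappa^J$ and $\psi=\sum_{|J|\leq q}\psi_J\varkappa^J$ have coefficients in $\R^m$ and $\R^{m'}$. Then $\|\phi\|_{L_2}^2=\sum_J\|\phi_J\|_2^2$, and likewise for $\psi$. By orthogonality of the monomials,
$$\E\ip{\phi}{X\psi}=\sum_{|J|<q}\sum_{i\notin J}\ip{\phi_J}{u_i}\ip{\psi_{J\cup i}}{w_i}+\sum_{|J|<q}\sum_{i\notin J}\ip{\phi_{J\cup i}}{u_i}\ip{\psi_J}{w_i}.$$
By Cauchy--Schwarz and (\ref{weights}), the square of the first sum is at most
$$\Big(\sum_{|J|<q}\sum_i\gamma_i^J\ip{\phi_J}{u_i}^2\Big)\Big(\sum_{|J|\leq q}\sum_{i\in J}\frac{\ip{\psi_J}{w_i}^2}{\gamma_i^{J\setminus i}}\Big)\leq44(\sigma^2+18K^2)\|\phi\|_{L_2}^2\|\psi\|_{L_2}^2 .$$
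Exchanging the $u_i$ with the $w_i$ leaves $\sigma$ and $K$ unchanged, so the second sum obeys the same bound. Thus
\begin{equation}\label{form}
|\E\ip{\phi}{X\psi}|\leq\Lambda\|\phi\|_{L_2}\|\psi\|_{L_2},\qquad\Lambda=2\sqrt{44(\sigma^2+18K^2)} .
\end{equation}
Hence multiplying a polynomial of degree less than $q$ by $X$ or $X^T$ increases its $L_2$ norm by at most the factor $\Lambda$. Now $\tr(XX^T)^q$ is the squared Frobenius norm of the alternating product $\cdots X^TXX^T$ of $q$ factors. Applying the preceding bound $q-1$ times to each column of $X^T$, we obtain
$$\E\tr(XX^T)^q\leq\Lambda^{2q-2}\tau^2,\qquad\text{where }\tau^2=\E\|X\|_F^2=\sum_i\|u_i\|_2^2\|w_i\|_2^2 .$$
Since $p\leq2q$, it follows that $\|X\|_{L_p}\leq\Lambda^{1-1/q}\tau^{1/q}\leq e^2\max\{\Lambda,e^{-p}\tau\}$. This proves (\ref{rank}).\qed

\section{Proof of Theorem \ref{thmMain}}
We first treat signs on one side of a random matrix, then pass to both sides by decoupling, and finally prove the lower bound. In the first two steps $U\in\R^{d\times m}$ has rows $u_i^T$, with $\|U\|\leq1$ and $\|U\|_F^2\leq r$.

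\medskip
\textbf{Step 1: Signs on one side.}
We need two elementary consequences of bounds on fixed sets.

\begin{lemma}\label{lemFixedSets}
Let $t\geq1$, let $w_i$ be random vectors, and let $b_i\geq0$ be random variables.
\begin{enumerate}
\item[(a)] If $\|\sum_{i\in S}w_iw_i^T\|_{L_t}\leq\beta$ whenever $|S|\leq s$, then $\|\sum_i\theta_iw_iw_i^T\|_{L_t}\leq\max\{1,\|\theta\|_1/s\}\beta$ for every deterministic $\theta\in[0,1]^d$.
\item[(b)] If $\|\max_{i\in S}b_i\|_{L_t}\leq\beta$ whenever $|S|\leq s$, then $\|\sum_ib_iu_iu_i^T\|_{L_t}\leq4\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $\theta/\max\{1,\|\theta\|_1/s\}$ is a convex combination of indicator vectors of sets of size at most $s$.

(b) Let $T$ be an independent random set that contains each $i$ independently with probability $\|u_i\|_2^2$. For every set $J$,
$$\Big\|\sum_{i\in J}u_iu_i^T\Big\|\leq\min\Big\{1,\sum_{i\in J}\|u_i\|_2^2\Big\}\leq2\,\PP(T\cap J\neq\emptyset).$$
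Take $J=\{i:b_i>y\}$ and integrate over $y>0$. This gives $\|\sum_ib_iu_iu_i^T\|\leq2\E_T\max_{i\in T}b_i$, with the maximum over the empty set equal to zero. Split $T$ into at most $1+|T|/s$ sets of size at most $s$. By Minkowski's inequality the $L_t$ norm is at most $2(1+r/s)\beta\leq4\beta$.
\end{proof}

\begin{lemma}\label{lemOne}
Let $W$ be a random matrix with $d$ rows, independent of $\varkappa$, and let $W_{S,\cdot}$ consist of its rows in $S$. Then
$$\|U^T\D W\|_{L_p}\leq C\max_{|S|\leq s}\|W_{S,\cdot}\|_{L_p}.$$
\end{lemma}

\begin{proof}
Call the maximum $\Delta$, and let $w_i^T$ be the rows of $W$. Then $U^T\D W=\sum_i\varkappa_iu_iw_i^T$. We apply Theorem \ref{thmRank} conditionally on $W$, and estimate the $L_p$ norms of the three terms in (\ref{rank}). Lemma \ref{lemFixedSets}, with $t=p/2$, $\theta_i=\|u_i\|_2^2$ and $b_i=\|w_i\|_2^2$, gives $\|\sigma^2\|_{L_{p/2}}\leq5\Delta^2$. Also
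$$e^{-2p}\Big\|\sum_i\|u_i\|_2^2\|w_i\|_2^2\Big\|_{L_{p/2}}\leq e^{-2p}r\Delta^2\leq\Delta^2 .$$

It remains to bound $\rho_p$. For $v\in\R^m$ define
$$H(v)=\Big\|\sum_i\min\{1,\ip{v}{u_i}^2\}w_iw_i^T\Big\| .$$
Fix unit vectors $x,y$, and put $z_i=\ip{x}{u_i}\ip{y}{w_i}$ and $J=\{i:p\ip{x}{u_i}^2>1\}$. By Cauchy--Schwarz and $\|Ux\|_2\leq1$, we have $(\sum_{i\in J}|z_i|)^2\leq H(\sqrt p\,x)$. Also $p\sum_{i\notin J}z_i^2\leq H(\sqrt p\,x)$. Khintchine's inequality on the complement of $J$ now gives
$$\rho_p^2\leq4\sup_{\|v\|_2^2=p}H(v).$$
The maximizing $v$ depends on $W$. We remove this dependence by a Gaussian change of measure. Let $g\sim N(0,I_m)$ be independent of $W$. For each $i$, the inequality $|\ip{v+g}{u_i}|\geq|\ip{v}{u_i}|$ has probability at least $1/2$. So for $\|v\|_2^2=p$, the inequalities of Jensen and H\"older give
$$H(v)\leq2\E_gH(v+g)=2\E_g\big[H(g)e^{\ip{v}{g}-p/2}\big]\leq2e^{p/(p-2)}\big(\E_gH(g)^{p/2}\big)^{2/p}.$$
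The right-hand side does not depend on $v$, and $p/(p-2)\leq2$. By Fubini's theorem and Lemma \ref{lemFixedSets}(a), applied for each fixed $g$,
$$\|\rho_p^2\|_{L_{p/2}}\leq8e^2\Delta^2\,\big\|1+\|Ug\|_2^2/s\big\|_{L_{p/2}}\leq C\Delta^2 .$$
The last step is the Gaussian concentration bound $\|Ug\|_{L_p}\leq\sqrt r+C\sqrt p$.
\end{proof}

\textbf{Step 2: Decoupling.}
Put $\Delta_n=\max_{|S|\leq n}\|B_{S,S}\|_{L_p}$. For $n\geq2$, a set of size at most $n$ splits into three sets of size at most $\lfloor n/2\rfloor$. Consequently
\begin{equation}\label{rect}
\|B_{S,T}\|_{L_p}\leq9\Delta_n\qquad\text{if }|S|,|T|\leq n .
\end{equation}
We expand
$$U^T\D B\D U=\sum_iB_{ii}u_iu_i^T+\sum_{i\neq j}\varkappa_i\varkappa_jB_{ij}u_iu_j^T .$$
By Lemma \ref{lemFixedSets}(b) with $b_i=|B_{ii}|$ and $t=p$, the first sum has $L_p$ norm at most $4\Delta_s$. Let $\varkappa'$ be an independent copy of $\varkappa$. The decoupling inequality \cite[Theorem 8.11]{FR} states that $\E f(\sum_{i\neq j}\varkappa_i\varkappa_jv_{ij})\leq\E f(4\sum_{i,j}\varkappa_i\varkappa_j'v_{ij})$ for convex $f$ and fixed vectors $v_{ij}$. We use it conditionally on $B$, and then apply Lemma \ref{lemOne} twice, first with $W=BD_{\varkappa'}U$ and then with $W=B_{\cdot,S}$. The $L_p$ norm of the second sum is therefore at most
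$$4\|U^T\D BD_{\varkappa'}U\|_{L_p}\leq C\max_{|S|\leq s}\|U^TD_{\varkappa'}B_{\cdot,S}\|_{L_p}\leq C\max_{|S|,|T|\leq s}\|B_{T,S}\|_{L_p}\leq C\Delta_s .$$
This is the upper bound in (\ref{main}).

\medskip
\textbf{Step 3: The lower bound.}
Let $\Theta$ be the supremum in (\ref{main}). Coordinate subspaces give $\Delta_r\leq\Theta$. If $p\leq r$, then $s\leq2r$, and (\ref{rect}) gives $\Delta_s\leq36\Delta_r\leq36\Theta$.

If $p>r$, then $s\leq3p$. Fix $|S|\leq s$, and let $\mathcal N$ be a $\frac14$-net of the unit sphere of $\R^S$ with $|\mathcal N|\leq9^{|S|}$. Then
\begin{equation}\label{net}
\|B_{S,S}\|=\|(\D B\D)_{S,S}\|\leq2\max_{x\in\mathcal N}|x^T\D B\D x| .
\end{equation}
Every unit vector is a column of an admissible $U$. Hence $\Delta_s\leq2\cdot9^{s/p}\Theta\leq C\Theta$.\qed

\section{Proof of Theorem \ref{thmCirc}}

\textbf{Part A: Sufficiency.}
By Theorem \ref{thmMain} we only need to consider a fixed set of columns. Rauhut \cite{Rau} showed that $O(\epsilon^{-2}s\log^2(s/\delta))$ rows suffice for $s$ fixed columns. The next lemma saves one logarithm. A related count of cycles, for a single vector, appears in \cite{FL}.

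\begin{lemma}\label{lemFixed}
Let $a$ be subgaussian with constant $\eta$, let $|\Omega|=k$, and put $A=k^{-1/2}M_{a,\Omega}$. If $p\geq2$ and $|S|\leq s\leq e^{2p}$, then
$$\|A_S^TA_S-I\|_{L_p}\leq C_\eta\Big(\sqrt{\frac{sp}k}+\frac{sp}k\Big).$$
\end{lemma}

\begin{proof}
Each diagonal entry of $k(A_S^TA_S-I)$ is a sum of $k$ independent centered subexponential variables. By Bernstein's inequality and $s^{1/p}\leq e^2$, the diagonal part has $L_p$ norm at most $C_\eta(\sqrt{kp}+p)$.

Let $Z(a)$ be the off-diagonal part, and let $n$ be an even integer with $p\leq n\leq2p$. Then
$$\tr Z(a)^n=\sum\prod_{t=1}^na_{j_t-h_t}\,a_{j_{t+1}-h_t},$$
where the sum is over $h_t\in\Omega$ and $j_t\in S$ with $j_t\neq j_{t+1}$ and $j_{n+1}=j_1$. No entry of $Z(a)$ contains a square $a_j^2$, so $Z(a)=\E_{a'}Z(a-a')$ for an independent copy $a'$. The entries of $a-a'$ are symmetric, and their moments of order $2m$ are at most $C_\eta^m$ times the Gaussian ones. Jensen's inequality and termwise comparison give
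$$\E\tr Z(a)^n\leq C_\eta^n\,\E\tr Z(g)^n,\qquad g\sim N(0,I_d).$$

By Wick's formula, $\E\tr Z(g)^n$ is a sum over pairings $\pi$ of the $2n$ factors. Each pairing contributes the number of choices of $(j_t,h_t)$ for which paired factors have equal subscripts. Regard $\pi$ as a $2$-regular multigraph on $\{1,\dots,n\}$, where the two factors numbered $t$ are the half-edges at $t$. Let $c(\pi)$ be its number of cycles. Since $j_t\neq j_{t+1}$, pairings with loops contribute nothing, so only $c(\pi)\leq n/2$ matters.

Given the $j_t$, one value $h_t$ on each cycle determines the others. This leaves at most $k^{c(\pi)}$ choices of the $h_t$. Following the subscripts around a cycle $\mathcal C$ also gives a relation
$$\sum_{t\in\mathcal C}\pm(j_{t+1}-j_t)=0\quad\text{in }\Z_d,$$
with signs determined by $\pi$. If the largest element $t^*$ of $\mathcal C$ is less than $n$, this relation determines $j_{t^*+1}$ from $j_1,\dots,j_{t^*}$. That applies to all cycles but one, so there are at most $s^{n-c(\pi)+1}$ choices of the $j_t$.

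Finally, Wick's formula for the $n$th moment of a $\chi^2_n$ variable gives
$$\sum_\pi n^{c(\pi)}=n(n+2)\cdots(3n-2)\leq(3n)^n .$$
Altogether,
$$\E\tr Z(g)^n\leq s^{n+1}\sum_{c(\pi)\leq n/2}\Big(\frac k{sn}\Big)^{c(\pi)}n^{c(\pi)}\leq s\,\big(3\max\{sn,\sqrt{ksn}\}\big)^n .$$
Taking $n$th roots proves the lemma.
\end{proof}

Now let $p=\max\{4,\log(r/\delta)\}$ and $s=\lceil r+p\rceil\leq e^{2p}$. Then $sp\leq C(r+\log(1/\delta))\log(r/\delta)$. Under (\ref{rows}), Theorem \ref{thmMain} and Lemma \ref{lemFixed} give $\|U^T\Phi^T\Phi U-U^TU\|_{L_p}\leq\epsilon/e$. By Markov's inequality the probability in (\ref{ose}) is at most $e^{-p}\leq\delta$.

\medskip
\textbf{Part B: Necessity.}
Let $a\sim N(0,I_d)$ and $B=k^{-1}M_{a,k}^TM_{a,k}-I$.

\begin{lemma}\label{lemLower}
Let $0<\epsilon\leq1/12$, $3\leq s\leq\epsilon^2k/16$ and $S=\{0,\dots,s-1\}$. Then
$$\PP(\|B_{S,S}\|>\epsilon)\geq\frac18\min\Big\{1,\ \frac s4\,e^{-72\epsilon^2k/s}\Big\}.$$
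\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi\mathrm i/s}$, and let $\nu$ run over the integers in $[1,s/2)$. There are $N\geq s/4$ of them. Define the unit vectors $x_\nu(j)=s^{-1/2}\omega^{\nu j}$ supported on $S$. Write $M_{a,k}x_\nu=Y_\nu a$ and $G_\nu=\operatorname{Re}(Y_\nu^*Y_\nu)$. Then
$$\|M_{a,k}x_\nu\|_2^2=a^TG_\nu a,\qquad\tr G_\nu=k,\qquad\|G_\nu\|\leq\|x_\nu\|_1^2=s .$$

Choose $n=\lfloor(k-s+1)/s\rfloor$ disjoint intervals of length $s$ in $\{s-k,\dots,0\}$, and note that $k/(2s)\leq n\leq k/s$. Let $f_{\nu,t}(y)=s^{-1/2}\omega^{-\nu y}$ on the $t$th interval, and zero elsewhere in $\Z_d$. Let $\Pi_\nu$ be the orthogonal projection onto the span of the real and imaginary parts of $f_{\nu,1},\dots,f_{\nu,n}$. These projections have rank $2n$ and mutually orthogonal ranges.

For $j\in S$ and $y\in\{s-k,\dots,0\}$, the unique row $h$ with $j-h=y$ in $\Z_d$ is $h=j-y\in\{0,\dots,k-1\}$. Hence
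$$\|Y_\nu f_{\nu,t}\|_2^2=\sum_{|b|<s}(1-|b|/s)^2\geq\frac{2s}3,\qquad\text{and so}\qquad\tr(G_\nu\Pi_\nu)\geq\frac{2sn}3\geq\frac k3 .$$

Under the law $N(0,I+6\epsilon\Pi_\nu)$, the variable $a^TG_\nu a$ has mean at least $(1+2\epsilon)k$ and variance at most $8ks$. By Chebyshev's inequality, the event $\mathcal E=\{\|B_{S,S}\|>\epsilon\}$ has probability at least $1/2$ under each of these laws.

Let $L_\nu$ be their densities with respect to $N(0,I)$. Under $N(0,I)$ the $L_\nu$ are independent, have mean one, and satisfy $\E L_\nu^2=(1-36\epsilon^2)^{-n}\leq e^{72\epsilon^2k/s}$. With $\bar L=N^{-1}\sum_\nu L_\nu$, Cauchy--Schwarz gives
$$\frac14\leq(\E\bar L1_{\mathcal E})^2\leq\PP(\mathcal E)\Big(1+\frac{e^{72\epsilon^2k/s}}N\Big),$$
which implies the claim.
\end{proof}

Suppose that $\Phi$ is an $(r,\epsilon,\delta)$ subspace embedding, where $\epsilon\leq1/24$ and $\delta$ is below a sufficiently small absolute constant. Put $\ell=\log(1/\delta)$, $s_0=\max\{r,\lfloor\ell/5\rfloor\}\geq3$ and $\Gamma=4\epsilon^2k$.

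For a coordinate vector $x$, the variable $k\|\Phi x\|_2^2$ is $\chi_k^2$. Since $\inf_k\PP(\chi_k^2>k+\sqrt{12k})>0$, we must have $\Gamma\geq48$. Take $s=\min\{s_0,\lfloor\Gamma/16\rfloor\}\geq3$ and $S=\{0,\dots,s-1\}$. Then
$$\PP(\|B_{S,S}\|>2\epsilon)\leq\sqrt\delta .$$
For $s\leq r$ this follows from the embedding property on a coordinate subspace. For $s\leq\ell/5$ it follows from (\ref{net}), because $9^s\delta\leq\sqrt\delta$. Lemma \ref{lemLower}, applied with $2\epsilon$, now gives
$$72\,\Gamma/s\geq\log s+\ell/2-\log32\geq\log s+\ell/4 .$$
If $s=\lfloor\Gamma/16\rfloor$, then $\Gamma/s\leq32$, which is impossible for small $\delta$. Therefore $s=s_0$, and $\Gamma\geq c(r+\ell)(\log r+\ell)$.\qed

\section{Proof of Theorem \ref{thmRandom}}
Put $p=\log(k/\delta)$, $s=\lceil r+p\rceil$ and $B=k^{-1}M_{a,\Omega}^TM_{a,\Omega}-I$. The assumptions give $p\geq\max\{4,\log r\}$, $p^3\leq r$ and $s\leq3r\leq e^{2p}$. By Theorem \ref{thmMain} and Markov's inequality, it suffices to show that $\Delta:=\|B_{S,S}\|_{L_p}\leq C_\eta\sqrt{r/k}$ for each fixed $S$ with $|S|\leq s$.

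Let $y_h=(a_{j-h})_{j\in S}$. Then
$$B_{S,S}=\frac1k\sum_{h\in\Z_d}\Big(1_{h\in\Omega}-\frac kd\Big)y_hy_h^T+\Big(\frac1d\sum_{h\in\Z_d}y_hy_h^T-I\Big).$$
Since $d\geq kp$, Lemma \ref{lemFixed} with all $d$ rows bounds the $L_p$ norm of the second term by $C_\eta\sqrt{r/k}$. By symmetrization, the $L_p$ norm of the first term is at most $\frac2k\|X\|_{L_p}$, where $X=\sum_{h\in\Omega}\varkappa_h'y_hy_h^T$ and $\varkappa'$ is a new Bernoulli sequence.

Let $Y$ have rows $y_h^T$ for $h\in\Omega$, and put
$$\mu=\max\{\|Y_{J,\cdot}\|^2:\ J\subset\Omega,\ |J|\leq\lceil p\rceil\}.$$
We apply Theorem \ref{thmRank} conditionally on $a$ and $\Omega$. Clearly $\sigma^2\leq\mu\|Y\|^2$. For unit vectors $x,x'$, let $J$ index the $\lceil p\rceil$ largest values of $|\ip{x}{y_h}|$, or all of $\Omega$ if it is smaller. Then $\sum_{h\in J}\ip{x}{y_h}^2\leq\mu$, and $p\ip{x}{y_h}^2\leq\mu$ for $h\in\Omega\setminus J$. Bounding $x^TXx'$ by Cauchy--Schwarz on $J$ and by Khintchine's inequality off $J$, we get $\rho_p\leq2\sqrt\mu\|Y\|$. Thus
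\begin{equation}\label{rud}
(\E_{\varkappa'}\|X\|^p)^{1/p}\leq C\sqrt\mu\,\|Y\| .
\end{equation}
This is Rudelson's inequality \cite{Rud}, with $\mu$ in place of $p\max_h\|y_h\|_2^2$.

By Gershgorin's theorem,
$$\mu\leq\max_{h\in\Omega}\|y_h\|_2^2+p\max_{h\neq h'\in\Omega}|\ip{y_h}{y_{h'}}| .$$
Each $\ip{y_h}{y_{h'}}$ equals $a^TPa$ for a matrix $P$ with $\|P\|\leq1$ and $\|P\|_F^2\leq s$, and $\tr P=0$ if $h\neq h'$. The Hanson--Wright inequality \cite{RV} states that $\|a^TPa-\tr P\|_{L_p}\leq C_\eta(\sqrt p\|P\|_F+p\|P\|)$. The two maxima run over at most $k$ and $k^2$ terms in expectation, and $k^{1/p}\leq e$. Hence
$$\|\mu\|_{L_p}\leq C_\eta(s+p\sqrt{sp}+p^2)\leq C_\eta r .$$
Finally, $\|Y\|^2\leq k(1+\|B_{S,S}\|)$. So (\ref{rud}) and Cauchy--Schwarz give $\Delta\leq C_\eta\sqrt{r/k}\,\sqrt{1+\Delta}$. As $\Delta$ is finite and $r\leq k$, we conclude that $\Delta\leq C_\eta\sqrt{r/k}$.\qed

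\begin{remark}
The assumption $p\geq\log r$ in Theorem \ref{thmMain} is used only to absorb the last term of (\ref{rank}). It costs nothing in the applications above, and we have not determined whether it can be dropped. We have also proved Theorem \ref{thmCirc}(B) only for the Gaussian generator.
\end{remark}

\end{document}
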